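\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rem}{Remark}
\newcommand{\CC}{\mathbb C}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\begin{frontmatter}
\title{Trading Sensors for Snapshots: Gridless Demixing of Sines and Spikes Beyond the Square-Root Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A uniform array of $N$ sensors records $L\le K$ snapshots of $K$ sinusoids, and $s$ of the sensors are faulty. With one snapshot, arbitrary faults can be tolerated only while $Ks=O(N)$. We show that with $L$ snapshots in general position the limit is $Ks\asymp NL$, and that this order is reached in polynomial time. No grid, minimum separation or randomness of the faults is needed. If $\theta=5Ks/((N-3K+1)L)<1$, a tractable rank minimization finds all but $\theta L$ of the frequencies exactly, with at most $\theta K$ false ones, even when the faults are chosen with knowledge of the signal. If $4Ks\ge NL$, two disjoint spectra can produce the same data. For $\theta\le1/2$, almost all frequencies and random phases, the sines and the spikes are recovered exactly. We also give a geodesically convex version that is stable under dense noise, and we determine exactly how many uncorrelated sources a noisy array with $s$ faulty sensors can identify.
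\end{abstract}
\end{frontmatter}

\section{Introduction}

Direction finding, radar and channel estimation all require the frequencies of a few sinusoids to be estimated from finitely many samples. On clean data, Prony's method, MUSIC \cite{schmidt} and ESPRIT \cite{roy} do this exactly, however close the frequencies are. In an array, however, some sensors may fail without notice. The data are then a mixture of sines and spikes.

Three approaches to this mixture are known. The first is convex optimization. Fernandez-Granda, Tang, Wang and Zheng \cite{ftwz} demix $K$ sines and $s$ spikes from $N$ samples, with both $K$ and $s$ of order $N/\log^2N$; see also \cite{chenchi}. Maskan, Daei and Kahaei \cite{mdk} extend this to Multiple Measurement Vectors (MMVs), using tools from \cite{yang}. The theorems of \cite{ftwz,mdk} require separated frequencies, random fault locations and random phases.

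The second approach applies Prony's method to a run of clean samples \cite{ckp,kp,dragotti}. It tolerates arbitrary faults, but unique recovery for all spectra requires $N\ge2K(2s+1)$ \cite{ckp}. This restriction $Ks=O(N)$ is the square-root bottleneck. It is caused by the Dirac comb \cite{donoho}.

The third approach uses the rank of the MMVs. MUSIC on the joint dictionary of sines and spikes needs $L\ge K+s$ snapshots. For smaller $L$, the general uniqueness conditions \cite{wax,davies} raise the admissible sparsity only additively, by about $L/2$.

The motivation given in \cite{mdk} is that sensors are expensive, so one would like to collect more snapshots instead. In the theorem of \cite{mdk}, snapshots gain at most one logarithmic factor. This leaves open whether they can really take the place of sensors.

In this work we show that, against arbitrary faults, they can: the governing quantity is the product $NL$. As in spatial smoothing \cite{shan}, we slide a window along the array. In each window, the combinations of snapshots that cancel the local faults give vectors in the signal subspace. We therefore look for a small subspace that has large intersections with the column spaces of the windows. When the column spaces are lines, this is the robust subspace recovery problem of Hardt and Moitra \cite{hardt}. In general it can be solved by algorithms for the non-commutative rank \cite{iqs}. The program does not mention sinusoids, and the main step of the analysis is to prove that its solution nevertheless contains the steering vectors. To our knowledge, no earlier gridless guarantee has this multiplicative dependence on $L$.

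Section \ref{s:model} gives the model. Section \ref{s:main} states the main theorems, and Section \ref{s:alg} gives the algorithm. Dense noise is treated in Section \ref{s:noise}, and the converse in Section \ref{s:limit}. Section \ref{s:proof} proves the main theorems, Section \ref{s:end} concludes, and Section \ref{s:rest} contains the remaining proofs.

\textbf{Notation}. For a matrix $X$, $X_I$ consists of the rows indexed by $I$, $X^H$ is the conjugate transpose, and $\|X\|$ is the spectral norm. $\Pi_U$ is the orthogonal projection onto $U$. An interval $[j,j+b)$ of sensors is a set of integers. The steering vector of length $b$ is $a_b(f)=(1,e^{i2\pi f},\dots,e^{i2\pi(b-1)f})^T$. Any $b$ of these with distinct $f\in[0,1)$ are linearly independent.

\section{Problem Formulation}\label{s:model}

Let $T\subset[0,1)$ be a set of at most $K$ frequencies, and let $A_T$ have columns $a_N(f)$, $f\in T$. We observe
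\begin{equation}\label{model}
Y=S+Z=A_TX+Z\in\CC^{N\times L}.
\end{equation}
The rows of $X\in\CC^{|T|\times L}$ are the source amplitudes. The nonzero rows of $Z$ are indexed by an unknown set $\Omega\subset[0,N)$ with $|\Omega|\le s$. Except in Theorem \ref{t:stair}, we assume $1\le L\le K$ and $N\ge3K$. If more than $K$ snapshots are available, one can use $K$ generic linear combinations of them.

For a set $J$ of sensors, the combinations of snapshots that are clean on $J$ form the subspace
\[
\cC_J=\{c\in\CC^L:Z_Jc=0\},\qquad\dim\cC_J\ge L-|J\cap\Omega|.
\]
Repeating one snapshot cannot help, so some condition on $X$ is necessary.

\begin{defn}
A matrix with $L$ columns is \emph{diverse} if every set of at most $L$ of its rows is linearly independent. The matrix $X$ is \emph{unmasked} if
\[
\dim(X_I\cC_J)=\min(|I|,\dim\cC_J)
\]
for every $I\subset T$ and every interval $J$. The set $T$ is \emph{generic} if the numbers $e^{i2\pi f}$, $f\in T$, are algebraically independent over $\mathbb Q$.
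\end{defn}

Diversity does not involve $Z$. For any fixed $Z$, the matrix $X$ is diverse and unmasked outside a proper algebraic subset. Both properties therefore hold with probability one if, given $Z$, the matrix $X$ has a density, or has entries with fixed nonzero moduli and independent uniform phases. Almost every $T$ is generic, because a nonzero trigonometric polynomial vanishes only on a null set. Generic frequencies can be arbitrarily close.

\section{Windowed Rank Minimization}\label{s:main}

Put
\begin{equation}\label{par}
N_0=N-3K+1,\qquad\theta=\frac{5Ks}{N_0L},\qquad\lambda=\frac{2N_0L}{5K}.
\end{equation}
For $0\le j\le N-2K$, let $Y_j=Y_{[j,j+2K)}$, and let $\cY_j\subset\CC^{2K}$ be its column space. We propose to solve
\begin{equation}\label{prog}
\min_U\ \sum_{j=0}^{N-2K}\rank(\Pi_{U^\perp}Y_j)+\lambda\dim U
\end{equation}
over all subspaces $U\subset\CC^{2K}$. Equivalently, $U$ maximizes
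\[
\Psi(U)=\sum_j\dim(U\cap\cY_j)-\lambda\dim U.
\]
The estimated spectrum is
\[
\widehat T=\{f\in[0,1):a_{2K}(f)\in U\}.
\]
The number of faults need not be known.

\begin{thm}\label{t:list}
Let $T$ and $Z$ in \eqref{model} be arbitrary, and suppose that $\theta<1$. Every solution of \eqref{prog} has the following properties.
\begin{enumerate}
\item[(a)] $|\widehat T\setminus T|\le\theta K$.
\item[(b)] If $X$ is diverse, then $|T\setminus\widehat T|\le\theta L=5Ks/N_0$.
\item[(c)] If $X$ is unmasked, then $T\subset\widehat T$.
\end{enumerate}
\end{thm}

Parts (a) and (b) allow an adversary to choose $Z$ after seeing the signal. Theorem \ref{t:limit} shows that some errors are then unavoidable, and that the order $Ks\asymp NL$ cannot be improved. For generic data the errors can be removed.

\begin{thm}\label{t:exact}
Suppose that
\[
10Ks\le(N-3K+1)L,
\]
that $T$ is generic and that $X$ is unmasked. Then, for every fault set $\Omega$, the algorithm of Section \ref{s:alg} returns $T$ exactly. If $Z_\Omega$ is diverse, it also returns $X$ and $Z$ exactly.
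\end{thm}

\begin{rem}
Suppose the entries of $X$ and $Z_\Omega$ are nonzero and have independent uniform phases, as in \cite{mdk}. Then Theorem \ref{t:exact} gives exact demixing with probability one, for almost every $T$ and every $\Omega$, including bursts and periodic patterns. With $L=K$ it suffices that $N\ge3K+10s$. With $K=s=N^{2/3}$, order $N^{1/3}$ snapshots suffice, whereas MUSIC needs order $N^{2/3}$. The theorem does not contain that of \cite{mdk}: for separated frequencies, random fault locations and small $L$, the convex program covers larger values of $Ks$.
\end{rem}

\section{Demixing Algorithm}\label{s:alg}

Let $q=\lfloor N/(3K)\rfloor$, and cut the first $3Kq$ sensors into consecutive blocks $B_1,\dots,B_q$ of length $3K$. Let $\cY^t\subset\CC^{3K}$ be the column space of $Y_{B_t}$. For a set $I$ of frequencies, let $V_I$ be the span of the vectors $a_{3K}(f)$, $f\in I$.

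\begin{enumerate}
\item Solve \eqref{prog} and form $\widehat T$.
\item Output a set $I\subset\widehat T$ that maximizes
\begin{equation}\label{prune}
\sum_{t=1}^q\dim(V_I\cap\cY^t)-\mu|I|,\qquad\mu=\frac{2qL}{3K}.
\end{equation}
\item In each block $B_t$, discard the sensors whose coordinate vectors lie in $V_I+\cY^t$. If $Y=A_IX'$ has a unique solution on the remaining sensors of the block, keep $X'$ as a candidate. Output the candidate for which $Y-A_IX'$ has the fewest nonzero rows, together with this residual.
\end{enumerate}
Step 3 is the decoder of Metzner and Kapturowski \cite{metzner}, applied to each block.

Although \eqref{prog} is a rank minimization, it can be solved exactly. We use the following theorem of Ivanyos, Qiao and Subrahmanyam \cite{iqs}. Given a basis of a space $\mathcal B$ of $n\times n$ matrices over a sufficiently large field, a subspace $\mathcal E$ maximizing $\dim\mathcal E-\dim\mathcal B\mathcal E$ can be found deterministically with $n^{O(1)}$ field operations. Here $\mathcal B\mathcal E$ is the span of the images of $\mathcal E$. Rectangular matrices are covered by padding with zeros.

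\begin{lem}\label{l:time}
If $\theta<1$, the algorithm can be carried out with $N^{O(1)}$ exact arithmetic operations and comparisons, together with finding the roots of one polynomial of degree less than $2K$.
\end{lem}

\begin{proof}
Write $\lambda=\alpha/\beta$ with $\alpha=2N_0L$ and $\beta=5K$. Consider maps from $\bigoplus_j\cY_j^{\oplus\beta}$ to $(\CC^{2K})^{\oplus\alpha}$. Let $\mathcal B$ be spanned by the maps that project onto one summand of the domain and then include it in one summand of the target.

Given $\mathcal E$, let $U$ be the sum in $\CC^{2K}$ of its projections onto the summands. Then $\mathcal B\mathcal E=U^{\oplus\alpha}$ and $\mathcal E\subset\bigoplus_j(U\cap\cY_j)^{\oplus\beta}$, so
\[
\dim\mathcal E-\dim\mathcal B\mathcal E\le\beta\Psi(U).
\]
Conversely, for any $U$, the choice $\mathcal E=\bigoplus_j(U\cap\cY_j)^{\oplus\beta}$ gives the reverse inequality. An optimal $\mathcal E$ therefore yields a maximizer of $\Psi$.

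The points $e^{i2\pi f}$, $f\in\widehat T$, are the unimodular roots of the greatest common divisor of the polynomials whose coefficient vectors annihilate $U$. By Theorem \ref{t:list}(a), $|\widehat T|<2K$. Hence $\dim V_I=|I|$ for $I\subset\widehat T$, and
\[
\dim(V_I\cap\cY^t)=|I|+\dim\cY^t-\dim(V_I+\cY^t).
\]
The last dimension is a submodular function of $I$. Step 2 is thus a submodular minimization, which takes polynomially many evaluations and operations \cite{schrijver}. Step 3 is linear algebra.
\end{proof}

This is the model of computation in which Prony's method is exact.

\section{Demixing under Dense Perturbation}\label{s:noise}

\subsection{Bounded Perturbation}

Let $Y=S+Z+W$ with $\|W\|\le\sigma$, where $0<\sigma\le1$. Put $\lambda'=\lambda+1/(20K^2)$; the increment only breaks ties. We replace \eqref{prog} by the problem
\begin{equation}\label{soft}
\min_{0\prec Q\preceq\sigma^{-2}\Id}\ F(Q)=\sum_j\log\det(\Id+Y_j^HQY_j)-\lambda'\log\det Q
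\end{equation}
over $2K\times2K$ matrices. It is geodesically convex, like the covariance estimators of \cite{wiesel}. Indeed, along a geodesic $Q(t)=G\diag(e^{\gamma_it})G^H$, each determinant and each value $v^HQ(t)v$ is a nonnegative combination of exponentials, while $\log\det Q(t)$ is affine. In particular, every local minimum is global.

\begin{thm}\label{t:stable}
For the noiseless data $S+Z$, problem \eqref{prog} has a unique solution $U$ of least dimension. Let $Q_\sigma=\Pi_U+\sigma^{-2}\Pi_{U^\perp}$. There is a constant $C$, depending only on $S+Z$ and $K$, such that every solution of \eqref{soft} satisfies
\[
C^{-1}Q_\sigma\preceq Q\preceq CQ_\sigma .
\]
\end{thm}

Thus $a_{2K}(f)^HQa_{2K}(f)$ is comparable to $1+\sigma^{-2}\dist(a_{2K}(f),U)^2$. It stays bounded on the set $\widehat T$ of Theorem \ref{t:list} and grows like $\sigma^{-2}$ at every other frequency.

\subsection{Gaussian Perturbation and Uncorrelated Sources}

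Now let the snapshots be independent, and let $L\to\infty$. In each snapshot, the amplitudes are independent circular Gaussian variables with unknown powers $p_f>0$, and the noise is white circular Gaussian with unknown variance. An adversary who sees all the data may change $s$ rows. The aim is to estimate $\nu=\sum_{f\in T}p_f\delta_f$. In this model the limit can be found exactly, for all $N$, $K$ and $s$.

\begin{thm}\label{t:stair}
There is an estimator that almost surely converges weakly to $\nu$, for every such model with $|T|\le K$ and every adversary, if and only if
\begin{equation}\label{stair}
4s<N-\max_{1\le d\le K}\dist(N,2d\mathbb Z).
\end{equation}
In that case, medians of sample correlations followed by Pisarenko's method \cite{pisarenko} give such an estimator.
\end{thm}

For $s<N/6$, the largest admissible $K$ is $N-2s-1$. For large $N$, it falls from about $2N/3$ to about $N/3$ at $s=N/6$, and from about $3N/10$ to about $N/5$ at $s=N/5$. It reaches zero at $s=N/4$. The effect of \emph{removing} sensors on the available correlation lags was studied in \cite{liu}. Here the faulty sensors are unknown and continue to report.

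\section{Limits of Demixing}\label{s:limit}

Return to the noiseless model. Call $(T,X,Z)$ an \emph{explanation} of $Y$ if it satisfies \eqref{model}, with $|T|\le K$, $X$ diverse, and at most $s$ nonzero rows in $Z$. Define
\[
D=\#\{j\in[0,N):j\bmod2K\ge2K-L\}.
\]
Then $L\lfloor N/(2K)\rfloor\le D\le NL/(2K)$.

\begin{thm}\label{t:limit}
\begin{enumerate}
\item[(a)] If $2s<D$, any two explanations of the same data satisfy $|T\setminus T'|<L$.
\item[(b)] If $2s\ge D$, and in particular if $4Ks\ge NL$, some data have two explanations whose spectra are disjoint sets of $K$ equispaced frequencies.
\item[(c)] If $1\le u\le K$ and $u\lceil N/(K+u)\rceil\le2s$, some data have two explanations with $|T\setminus T'|=|T'\setminus T|=u$.
\end{enumerate}
\end{thm}

For $L=1$, parts (a) and (b) give the bound $N\ge2K(2s+1)$ of \cite{ckp}. In case (b), every method makes at least $K$ errors, counting missed and false lines, for one of the two explanations. This is no better than returning nothing. Both spectra have separation $1/K\ge3/N$, so the separation condition of \cite{mdk} does not help.

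Theorem \ref{t:list} makes at most $2\theta K$ errors. When $K=o(N)$, its range $\theta<1$ is within a factor $5/4+o(1)$ of the limit $4Ks=NL$. Part (c) shows that errors of order $Ks/N$ are unavoidable even below this limit.

\section{Proof of Theorems \ref{t:list} and \ref{t:exact}}\label{s:proof}

We use three lemmas, which are proved in Section \ref{s:rest}. Call a subspace $H$ \emph{optimal} for a finite family of subspaces $(G_j)$ if it maximizes $\sum_j\dim(H\cap G_j)-\lambda\dim H$. The first lemma is an instance of the functoriality of Harder--Narasimhan filtrations \cite{hn}.

\begin{lem}\label{l:mono}
Let $M$ be an injective linear map and $\iota$ an injection of index sets, such that $MG_j\subset G'_{\iota(j)}$ for all $j$. If $H$ is optimal of least dimension for $(G_j)$, and $H'$ is optimal for $(G'_j)$, then $MH\subset H'$.
\end{lem}

The second lemma extends the consecutive-zeros argument of \cite{donoho} from one sequence to a space of sequences.

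\begin{lem}\label{l:unc}
Let $H$ be an $r$-dimensional space of sequences on $\mathbb Z$ that satisfy a common linear recurrence of order at most $m$, with nonzero characteristic roots. Among any $m$ consecutive indices, there are at least $r$ at which some member of $H$ is nonzero.
\end{lem}

The third lemma says that generic frequencies are of little use in forming sparse vectors.

\begin{lem}\label{l:gen}
Let $T$ be generic, and let $T\subset I$ with $|I|\le3K/2$. Let $H$ be the space of vectors in $V_I$ supported on a given set of $w<K/2$ positions. Then $\dim H\le2w|I\setminus T|/K$.
\end{lem}

\subsection{Proof of Theorem \ref{t:list}}

Let $A$ have columns $a_{2K}(f)$, $f\in T$, and let $V$ be its range. Put $\Phi=\diag(e^{i2\pi f})_{f\in T}$. Then
\[
Y_j=A\Phi^jX+Z_{[j,j+2K)}.
\]
Write $s_{b,j}=|\Omega\cap[j,j+b)|$. Each sensor lies in at most $b$ windows of length $b$, so $\sum_js_{b,j}\le bs$.

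\emph{False lines.} We have
\[
\dim\cY_j-\dim(V\cap\cY_j)=\rank(\Pi_{V^\perp}Y_j)\le s_{2K,j}.
\]
The quotient $(U\cap\cY_j)/(U\cap V\cap\cY_j)$ embeds in $\cY_j/(V\cap\cY_j)$. Therefore $\Psi(U)\ge\Psi(U\cap V)$ implies
\[
\lambda\big(\dim U-\dim(U\cap V)\big)\le\sum_js_{2K,j}\le2Ks.
\]
Since $2Ks/\lambda=\theta K$, we obtain $\dim(U+V)\le|T|+\theta K<2K$. A proper subspace of $\CC^{2K}$ contains no more steering vectors than its dimension. Hence $|\widehat T\cup T|\le|T|+\theta K$, which proves (a).

\emph{An invariant subspace inside $U$.} It would not suffice to show that $U\cap V$ is large, since a hyperplane of $V$ may contain no steering vector. We instead compare windows of increasing length. For $2K\le b\le3K$ and $0\le j\le N-b$, define
\[
G_{b,j}=\Phi^jX\cC_{[j,j+b)}\subset\CC^{|T|}.
\]
Let $H_b$ be optimal of least dimension for $(G_{b,j})_j$. A combination of snapshots that is clean on a window is clean on its subwindows. Thus
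\[
AG_{2K,j}\subset\cY_j,\qquad G_{b+1,j}\subset G_{b,j},\qquad\Phi G_{b+1,j}\subset G_{b,j+1}.
\]
Three applications of Lemma \ref{l:mono} give
\begin{equation}\label{chain}
AH_{2K}\subset U,\qquad H_{b+1}\subset H_b,\qquad\Phi H_{b+1}\subset H_b.
\end{equation}
If $H_{b+1}=H_b$ for some $b$, this subspace is $\Phi$-invariant. Otherwise the dimension drops $K$ times, and $H_{3K}=0$. In either case, some $H_b$ with $b\le3K$ is $\Phi$-invariant.

The diagonal entries of $\Phi$ are distinct, so $H_b=\{h:h_I=0\}$ for some $I\subset T$. By \eqref{chain}, $AH_b\subset U$. Consequently
\[
T\setminus\widehat T\subset I.
\]

\emph{Missed lines.} The codimension of $H_b\cap G_{b,j}$ in $G_{b,j}$ is $\dim(X_I\cC_{[j,j+b)})$. Compare the optimal subspace $H_b$ with the whole of $\CC^{|T|}$, and keep only the first $N_0\le N-b+1$ windows. This gives
\begin{equation}\label{key}
\lambda|I|\ge\sum_{j=0}^{N_0-1}\dim(X_I\cC_{[j,j+b)}).
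\end{equation}

Suppose that $X$ is diverse. The $j$th term is at least $\min(|I|,L)-s_{b,j}$, so
\[
\lambda|I|\ge N_0\min(|I|,L)-3Ks.
\]
If $|I|\ge L$, then $|I|\le K$ and \eqref{par} give $\frac25N_0L\ge(1-\frac35\theta)N_0L$. This contradicts $\theta<1$. Hence $|I|<L$ and $(N_0-\lambda)|I|\le3Ks$. Since $\lambda\le\frac25N_0$, we get $|I|\le5Ks/N_0$. This proves (b).

Suppose that $X$ is unmasked. For $x,y\in[0,K]$ we have $\min(x,y)\ge xy/K$. The $j$th term of \eqref{key} is therefore at least $|I|(L-s_{b,j})/K$, and
\[
\frac25\cdot\frac{N_0L}{K}|I|\ge\Big(1-\frac35\theta\Big)\frac{N_0L}{K}|I|.
\]
This forces $I=\emptyset$ and proves (c). \qed

\subsection{Proof of Theorem \ref{t:exact}}

The hypothesis says that $\theta\le1/2$. By Theorem \ref{t:list}, $T\subset\widehat T$ and $|\widehat T|\le3K/2$. Also $q\ge N_0/(3K)$, so
\begin{equation}\label{few}
s\le\frac{3qL}{10}<\frac{qL}3.
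\end{equation}
Put $w_t=|\Omega\cap B_t|$, and let $I$ maximize \eqref{prune}.

\emph{No true line is discarded.} Let $E=T\setminus I$, and let $j$ be the first sensor of $B_t$. The space $V_{I\cup T}\cap\cY^t$ contains the vectors whose coefficients on $T$ are $\Phi^jXc$, with $c\in\cC_{B_t}$. On this space, the map that extracts the coefficients on $E$ has kernel $V_I\cap\cY^t$. Passing from $I$ to $I\cup T$ therefore raises the $t$th term of \eqref{prune} by at least
\[
\dim(X_E\cC_{B_t})\ge|E|(L-w_t)/K.
\]
The total gain is at least $|E|(qL-s)/K$. By \eqref{few}, this exceeds $\mu|E|$ unless $E$ is empty. Hence $T\subset I$.

\emph{No false line is kept.} Let $\kappa=|I\setminus T|$, and let $H^t$ consist of the vectors of $V_I$ supported on the faulty positions of $B_t$. If $Y_{B_t}c\in V_I$, then $Z_{B_t}c\in H^t$. Thus $V_I\cap\cY^t\subset V_T+H^t$, and
\[
\dim(V_I\cap\cY^t)-\dim(V_T\cap\cY^t)\le\min(\kappa,\dim H^t)\le\frac{2\kappa w_t}{K}.
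\]
The last inequality is immediate if $w_t\ge K/2$, and follows from Lemma \ref{l:gen} otherwise. The sum over $t$ is at most $2\kappa s/K$. By \eqref{few}, this is less than $\mu\kappa$ unless $\kappa=0$. Hence $I=T$.

\emph{Amplitudes and spikes.} Each maximal minor of $A_T$ is a nonzero integer polynomial evaluated at the numbers $e^{i2\pi f}$. It is therefore nonzero, and a nonzero combination of the true sinusoids vanishes at fewer than $K$ sensors.

By \eqref{few}, some block has $w_t<L/3$. Since $Z_\Omega$ is diverse, the column space of $Z_{B_t}$ is the whole coordinate subspace $\mathcal F$ of the faulty positions. Hence $V_T+\cY^t=V_T+\mathcal F$. If this space contained the coordinate vector of a clean sensor, then $V_T$ would contain a nonzero vector with at least $3K-w_t-1\ge K$ zeros. So Step 3 discards exactly the faulty sensors of this block, and $X$ is a candidate.

If another candidate $X'$ has at most $s$ nonzero residual rows, then $A_T(X-X')$ has at least $N-2s\ge K$ zero rows. Thus $X'=X$. \qed

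\section{Conclusion and Future Work}\label{s:end}

Against arbitrary sensor faults, $L\le K$ diverse snapshots raise the limit on $Ks$ from order $N$ to order $NL$. This order is attained in polynomial time, without a grid or a separation condition.

Several questions remain. The algorithm has constant $5$ where the converse has $4$, and it may return $\theta K$ false lines, although Theorem \ref{t:limit}(a) shows that fewer than $L$ is possible in principle. The converse uses special spectra and amplitudes, so it does not show that Theorem \ref{t:exact} is optimal for generic data. The constant in Theorem \ref{t:stable} is not explicit, and we have not tested \eqref{soft} numerically. Finally, the proof relies on shifts of the array and does not cover irregular sampling.

\section{Proofs}\label{s:rest}

\subsection{Proof of Lemma \ref{l:mono}}

Identify the domain of $M$ with its image. Relabel the indices and add zero subspaces, so that $G_j\subset G'_j$ for all $j$. The space $(H+H')\cap G'_j$ contains $(H\cap G_j)+(H'\cap G'_j)$. Hence
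\[
\dim((H+H')\cap G'_j)-\dim(H'\cap G'_j)\ge\dim(H\cap G_j)-\dim(H\cap H'\cap G_j).
\]
Also $\dim(H+H')-\dim H'=\dim H-\dim(H\cap H')$. Writing $\psi$ and $\psi'$ for the two objectives, we obtain
\[
0\ge\psi'(H+H')-\psi'(H')\ge\psi(H)-\psi(H\cap H')\ge0.
\]
So $H\cap H'$ is optimal for $(G_j)$. By minimality, it equals $H$. \qed

\subsection{Proof of Lemma \ref{l:unc}}

The recurrence can be run in both directions, so restriction to $m$ consecutive indices is injective on $H$. An $r$-dimensional space of vectors cannot be supported on fewer than $r$ coordinates. \qed

\subsection{Proof of Lemma \ref{l:gen}}

Assume $H\ne0$, write $z_f=e^{i2\pi f}$, and regard the elements of $V_I$ as sequences on $\mathbb Z$. Let $I_0$ be the set of frequencies that occur in some element of $H$. Put $m=|I_0|$ and $r=|I_0\cap T|$. A complex vector space is not a finite union of proper subspaces, so $H$ contains an element
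\[
u_j=\sum_{f\in I_0}x_fz_f^j\qquad\text{with all }x_f\ne0.
\]

The numbers $z_g$, $g\in T$, belong to a transcendence basis of $\CC$ over $\mathbb Q$. In characteristic zero, derivations extend to algebraic extensions. Hence there are derivations $\partial_g$ of the field $\CC$ with $\partial_gz_{g'}=\delta_{gg'}$ for $g,g'\in T$. They give
\[
\partial_gu_j=\sum_{f\in I_0}\Big(\partial_gx_f+j\,x_f\frac{\partial_gz_f}{z_f}\Big)z_f^j.
\]
These sequences vanish wherever $u$ does. They satisfy the recurrence with characteristic polynomial $\prod_{f\in I_0}(z-z_f)^2$. For $g,g'\in I_0\cap T$, the coefficient of $jz_{g'}^j$ in $\partial_gu$ is $\delta_{gg'}x_g/z_g$. So the $r$ sequences $\partial_gu$, $g\in I_0\cap T$, are linearly independent.

We have $2m\le3K$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Lemma \ref{l:unc} therefore gives
\[
\frac K2>w\ge r\Big\lfloor\frac{3K}{2m}\Big\rfloor\ge\frac{3Kr}{4m}.
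\]
Thus $r<2m/3$, and $m<3(m-r)\le3|I\setminus T|$. Now apply Lemma \ref{l:unc} to $H$ itself:
\[
w\ge\Big\lfloor\frac{3K}{m}\Big\rfloor\dim H\ge\frac{3K}{2m}\dim H\ge\frac{K\dim H}{2|I\setminus T|}.
\]
This is the stated bound. \qed

\subsection{Proof of Theorem \ref{t:stable}}

We adapt the compactness argument used for the finiteness of Brascamp--Lieb constants in \cite{bcct}.

\begin{lem}\label{l:flag}
Fix finitely many matrices $M_j$ with $m$ rows, and put $\varphi(P)=\sum_j\dim(M_j^HP)-\lambda'\dim P$ for subspaces $P\subset\CC^m$. There is a constant $C$ with the following property. For every $R\succ0$ with eigenvalues $\rho_1\ge\dots\ge\rho_m$, there are subspaces $P_i$ of dimension $i$, $0\le i\le m$, such that
\begin{multline*}
\sum_j\log\det(\Id+M_j^HRM_j)-\lambda'\log\det R\\
\ge\int_0^\infty\varphi(P_{i(t)})\,dt+\lambda'\sum_i\log^+(1/\rho_i)-C,
\end{multline*}
where $i(t)=\#\{i:\rho_i>e^t\}$.
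\end{lem}

\begin{proof}
For a unitary matrix $E$, let $P_i$ be the span of its first $i$ columns. Let $I_j$ index the rows of $E^HM_j$ that are not in the span of the preceding rows. Then $|I_j\cap[1,i]|=\dim(M_j^HP_i)$.

For all unitary $E'$ near $E$, the Gram determinants of all subsets of the rows of $E'^HM_j$ indexed by $I_j$ are at least some $c>0$. Finitely many such neighborhoods cover the unitary group, so one $c$ serves for all of them. Write $R=E'\diag(\rho_i)E'^H$, and choose a neighborhood containing $E'$. Expanding the determinant in principal minors gives
\[
\det(\Id+M_j^HRM_j)\ge c\prod_{i\in I_j}\max(\rho_i,1).
\]
The logarithm of the product is $\int_0^\infty\dim(M_j^HP_{i(t)})\,dt$. Finally, $\log\det R=\int_0^\infty i(t)\,dt-\sum_i\log^+(1/\rho_i)$.
\end{proof}

Let $F^0$ be the objective \eqref{soft} for the noiseless data. For feasible $Q$, each window $W_j$ of the noise satisfies $\|Q^{1/2}W_j\|\le1$. The noisy and noiseless versions of $\Id+Y_j^HQY_j$ are thus within a factor $3$ of each other, and $|F-F^0|\le NL\log3$.

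From now on, $Y_j$ and $\cY_j$ refer to the noiseless data, and $C$ denotes constants independent of $\sigma$ and $W$. A solution of \eqref{soft} satisfies
\begin{equation}\label{near}
F^0(Q)\le F^0(Q_\sigma)+C.
\end{equation}

By Lemma \ref{l:mono}, the maximizer $U$ of $\Psi$ of least dimension is unique. Let $\Psi'$ be $\Psi$ with $\lambda'$ in place of $\lambda$. The values of $\Psi$ are multiples of $1/(5K)$, and $0\le\Psi-\Psi'\le1/(10K)$. So $U$ is the unique maximizer of $\Psi'$. Since $\Psi'$ takes finitely many values, there is $0<\epsilon\le\lambda'$ such that
\begin{equation}\label{gap}
\Psi'(U)-\Psi'(U')\ge\epsilon\,|\dim U-\dim U'|\qquad\text{for all }U'.
\end{equation}

Let $Q_1$ be the restriction of the form $Q$ to $U$. Let $Q_2$ be its Schur complement on $U^\perp$, so that $v^HQ_2v=\min_{u\in U}(v+u)^HQ(v+u)$. Then $\det Q=\det Q_1\det Q_2$ and $Q_2\preceq\sigma^{-2}\Id$.

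Put $D_j=\{c:Y_jc\in U\}$. Let $M_{1j}:D_j\to U$ be the restriction of $Y_j$, and let $M_{2j}:D_j^\perp\to U^\perp$ be the restriction of $\Pi_{U^\perp}Y_j$. The form $\Id+Y_j^HQY_j$ restricts to $\Id+M_{1j}^HQ_1M_{1j}$ on $D_j$. Its Schur complement on $D_j^\perp$ dominates $\Id+M_{2j}^HQ_2M_{2j}$. Hence
\[
F^0(Q)\ge F_1(Q_1)+F_2(Q_2),
\]
where $F_k$ is the left side in Lemma \ref{l:flag} for the matrices $M_{kj}$. Let $\varphi_k$ be the corresponding function $\varphi$.

For $P\subset U$, we have $\varphi_1(P)=\Psi'(U)-\Psi'(U\cap P^\perp)$. For $P\subset U^\perp$, we have $\varphi_2(P)-\varphi_2(U^\perp)=\Psi'(U)-\Psi'(P^\perp)$. With $t_0=\log\sigma^{-2}$, Lemma \ref{l:flag} and \eqref{gap} give
\begin{align*}
F_1(Q_1)&\ge\epsilon\sum_i|\log\rho_i(Q_1)|-C,\\
F_2(Q_2)&\ge t_0\varphi_2(U^\perp)+\epsilon\sum_i\big(t_0-\log\rho_i(Q_2)\big)-C.
\end{align*}
On the other hand, $\log\det(\Id+Y_j^HQ_\sigma Y_j)\le t_0\rank(\Pi_{U^\perp}Y_j)+C$. Therefore $F^0(Q_\sigma)\le t_0\varphi_2(U^\perp)+C$.

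By \eqref{near}, both nonnegative sums above are bounded. It follows that $Q_1\preceq C\,\Id$ and $\det Q\ge C^{-1}\det Q_\sigma$. The first bound and $Q\preceq\sigma^{-2}\Id$ give $Q\preceq CQ_\sigma$. The determinant bound then gives $Q\succeq C^{-1}Q_\sigma$. \qed

\subsection{Proof of Theorem \ref{t:stair}}

Let $O_d=\{j\in[0,N):\lfloor j/d\rfloor\text{ is odd}\}$. If $N=2dm+r$ with $0\le r<2d$, then
\[
|O_d|=dm+\max(r-d,0)=\tfrac12\big(N-\dist(N,2d\mathbb Z)\big).
\]
So \eqref{stair} says that $|O_d|>2s$ for every $d\le K$.

\emph{Sufficiency.} The pairs $(j-d,j)$, $j\in O_d$, are disjoint, so more than half of them are clean. Before corruption, the sample correlation of each pair converges almost surely to $r_d=\int e^{i2\pi df}\,d\nu(f)$. Let $\hat r_d$ be the median of the observed correlations, taken separately for real and imaginary parts. Each median lies between two clean values. Hence $\hat r_d\to r_d$, whatever the adversary does.

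We use the Carath\'eodory theorem underlying \cite{pisarenko}: a singular positive semidefinite Toeplitz matrix of order $K+1$ is the moment matrix of a unique positive measure on the circle, and this measure has at most $K$ atoms.

Form the Hermitian Toeplitz matrix with zero diagonal and entries $\hat r_1,\dots,\hat r_K$. Subtract its least eigenvalue from the diagonal, and let $\hat\nu$ be the representing measure. The moment matrix of $\nu$ of order $K+1$ is singular. So the least eigenvalue converges to minus the total mass of $\nu$, and the moments of $\hat\nu$ of orders $0,\dots,K$ converge to those of $\nu$. By weak compactness and uniqueness, $\hat\nu\to\nu$.

\emph{Necessity.} Suppose $|O_d|\le2s$ for some $d\le K$. Place equal powers either at the frequencies $k/d$ or at the frequencies $(k+\frac12)/d$, for $0\le k<d$. In both cases, $d$ consecutive signal values are independent Gaussian variables with the same variance. The first signal is periodic with period $d$, and the second changes sign after $d$ steps. Changing the signs of the rows in $O_d$ thus turns the first law into the second, noise included.

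Split $O_d$ into two sets of size at most $s$. Let the adversary change signs on the first set in the first model, and on the second set in the second model. The observed laws coincide for every $L$, although the spectra are disjoint. \qed

\subsection{Proof of Theorem \ref{t:limit}}

(a) Suppose $|T\setminus T'|\ge L$. The coefficient matrix of $S-S'$ on $T\cup T'$ contains $X_{T\setminus T'}$, so it has rank $L$. The columns of $S-S'$, extended to $\mathbb Z$, therefore span an $L$-dimensional space satisfying a recurrence of order at most $2K$.

By Lemma \ref{l:unc}, each interval $[2Km,2K(m+1))$ contains at least $L$ nonzero rows. If only its first $r$ indices lie in $[0,N)$, then at least $L-(2K-r)$ of these rows are observed. Summing over $m$, we see that $S-S'=Z'-Z$ has at least $D$ nonzero rows. Thus $2s\ge D$.

(b) Let $T$ and $T'$ correspond to the roots of $z^K=1$ and $z^K=-1$. In both cases, give the root $z$ the amplitude $z^{l-K}/K$ in snapshot $l$, for $1\le l\le L$. Both amplitude matrices are diverse, by the Vandermonde determinant. Summing over the roots gives
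\[
S_{jl}=\mathbf 1[j\equiv K-l\ (\mathrm{mod}\ K)],\qquad S'_{jl}=(-1)^{\lfloor j/K\rfloor}S_{jl}.
\]
These matrices differ exactly in the $D$ rows with $j\bmod2K\ge2K-L$. Split these rows into two sets of size at most $s$. Let $Y$ equal $S'$ on the first set and $S$ elsewhere. Then $Y-S$ and $Y-S'$ each have at most $s$ nonzero rows.

(c) Put $p=K+u$, and consider coefficient vectors indexed by the $p$th roots of unity. Let $\mathcal E$ be the span of the vectors $(z^{-l})_z$, for $0\le l<u$. The corresponding signals vanish outside $u$ residue classes modulo $p$. By the Vandermonde determinant, restriction of $\mathcal E$ to any $u$ coordinates is bijective.

Choose disjoint sets $I$ and $I'$ of $u$ roots each. Let $T$ and $T'$ correspond to their complements. Every coefficient vector vanishing on $I$ is congruent modulo $\mathcal E$ to exactly one vector vanishing on $I'$. This defines a linear bijection from $\CC^T$ to $\CC^{T'}$. For almost every $X$, both $X$ and its image $X'$ are diverse. The two signals differ in at most $u\lceil N/p\rceil\le2s$ rows, which we split as in (b). \qed

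\end{document}
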